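# Certified Best Group Subset Selection for Categorical Predictors under Pairwise Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial-time guarantees for best group subset selection usually assume an eigenvalue condition on many predictors at once. We show that, for categorical predictors obtained by cutting continuous variables, such a condition follows from a condition on pairs. Suppose that no level is rare and that the conditional distribution of each latent variable, given any single other one, is Hölder smooth of order $r$ near the cut points. The joint law is otherwise arbitrary and may be singular. Then the covariance of any $k$ dummy variables has smallest eigenvalue at least of order $k^{-1/r}$, and this exponent is sharp for every $r>0$.

Now take a linear model with independent rows, boundedly many levels, $s$ relevant groups, sub-Gaussian noise level $\sigma$ and smallest squared group signal $\vartheta$. The exact best subset is found in polynomial time, with high probability, from $s^{1+1/r}+\sigma^2s^{2/r}/\vartheta$ observations, up to logarithmic factors. For $r\ge1$, efficient statistical query algorithms need as many, provided this number is at most $s^2$. The case $r=1$ covers every log-concave latent law whose dummy variables are pairwise separated. With a further factor $s$ in the first term, global optimality can also be certified from the data.

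## 1 Introduction

Let a response depend on $J$ categorical predictors through

$$y=\alpha\mathbf 1+\sum_{j=1}^J X_{G_j}\beta^*_{G_j}+\varepsilon ,$$

where $X_{G_j}\in\mathbb R^{n\times p_j}$ holds the dummy variables of predictor $j$, and only $s$ of the vectors $\beta^*_{G_j}$ are nonzero. After centering $y$ and the columns of $X$, best group subset selection (BGSS) is the problem

$$\min_\beta\ L(\beta)=\frac1{2n}\|y-X\beta\|_2^2\quad\text{subject to}\quad \#\{j:\beta_{G_j}\neq0\}\le s.\tag{1}$$

It is NP-hard for general designs [Natarajan, 1995]. Integer programming solves sizeable instances [Hazimeh et al., 2023; Behdin et al., 2026], without a polynomial bound on the running time.

Zhang, Zhu, Zhu and Wang [2021], building on Zhu et al. [2020], gave a polynomial-time guarantee for group splicing. They assume a sparse Riesz condition of order $2s$ with nearly equal spectrum bounds. Lasso-type methods need a restricted eigenvalue or compatibility condition [Bickel et al., 2009], also when applied to dummy variables [Alaya et al., 2019]. Results for random designs transfer such a condition from the population to the sample [Raskutti et al., 2010; Brugiapaglia et al., 2021], but they still assume it for the population. The classical way to deduce it from pairs requires all correlations to be $O(1/s)$.

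For general designs, dependence on such conditions cannot be avoided by efficient sparse estimators, under standard complexity assumptions [Zhang et al., 2014; Gao and Aragam, 2025]. Known exceptions use a structured Gaussian covariance [Kelner et al., 2021, 2023] or a random support [Chandrasekaran et al., 2025].

Zhang et al. [2021] motivate groups by categorical predictors, and one of their experiments cuts correlated Gaussian variables at their quartiles. We show that cutting itself supplies the required condition. A dummy variable jumps when its latent variable crosses the cut point, while the conditional means of the other dummies move smoothly. Many smooth functions are needed to cancel a jump, even when the latent variables satisfy exact linear relations. Our contributions are as follows.

- **Pairs control all orders.** Under pairwise smoothness of order $r$ at scale $\delta$ (Condition (C1) below), a row $x$ of dummies satisfies
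$$\operatorname{Var}(x^\top\beta)\ge c_r\,\delta\,\|\beta\|_2^2\big(\|\beta\|_2/\|\beta\|_1\big)^{2/r}\quad\text{for all }\beta\ne0.$$
The bound does not involve $J$ or the joint law, and it is sharp up to $c_r$.

- **Exact selection.** For independent rows, sub-Gaussian noise, and fixed $r$, $\delta$ and number of levels, problem (1) is solved exactly in polynomial time with high probability. Up to logarithms, $s^{1+1/r}+\sigma^2s^{2/r}/\vartheta$ observations suffice. Replacing the first term by $s^{2+1/r}$ also yields a checkable certificate.

- **Broad classes of latent laws.** Every log-concave law qualifies with $r=1$, for any covariance and any cut points, provided the dummies are pairwise separated. Uniformly analytic pair distributions give $s+\sigma^2/\vartheta$, up to logarithms.

- **A matching lower bound.** For $r\ge1$, both terms of the sample size are necessary for efficient statistical query algorithms, as long as their sum is at most $s^2$. On the noiseless hard instances, exhaustive search needs only $O(s\log J)$ observations.

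The closest earlier results rely on Gaussian or Euclidean structure. Ball [1992] bounds the eigenvalues of distance matrices of separated points. Panigrahi et al. [2020] use Hermite expansions to show that nonsmooth functions of pairwise separated Gaussian variables have Gram matrices with large smallest eigenvalue. This anticipates the Gaussian case of our inequality. For pairwise Gaussian copulas, Guo and Zhang [2022] bound nonlinear correlation matrices by the latent one, which gives no lower bound when that matrix is singular.

Our test functions come from jump detection with higher-order kernels [Müller, 1992]. Condition (C1) is a quantitative form of the continuity assumption in regression discontinuity designs [Hahn et al., 2001]. The algorithm adapts known methods. What is new is the design inequality without a joint model, its sharp exponent, and the resulting upper and lower bounds for selection.

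### 1.1 Organization

Section 2 describes the algorithm and the certificate. Section 3 states their guarantees, and Section 4 gives the lower bounds. Section 5 lists what remains open. All proofs are in the appendix.

### 1.2 Notations

The latent vector $Z\in\mathbb R^J$ has continuous marginal distribution functions $F_j$, and $U_j=F_j(Z_j)$. Each column $u\in G_j$ has a cut level $a_u\in(0,1)$, and

$$x_u=\mathbf 1\{U_j\le a_u\}.$$

With the intercept, these columns span the same space as the usual dummies, so (1) does not depend on this choice of coding. The coefficients are differences between the effects of adjacent levels. The matrix $X$ consists of $n$ independent copies of $x$, with columns centered. The variables $Z_j$ need not be observed, and their law is unknown.

Put $p=\sum_jp_j$ and $q=\max_jp_j$. Let $\mathcal A^*$ be the set of the $s\ge1$ relevant groups, and let $\vartheta=\min_{j\in\mathcal A^*}\|\beta^*_{G_j}\|_2^2$. For a set $\mathcal A$ of groups, $\beta_{\mathcal A}$ is the restriction of $\beta$ to their columns. The least squares fit on $\mathcal A^*$ is $\beta^o$. The largest absolute entry of a matrix $E$ is $\|E\|_{\max}$. Constants $c,C>0$ are absolute unless stated otherwise.

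## 2 Methodology

### 2.1 Convex splicing algorithm

Like group splicing, the algorithm keeps a selected set of fixed size and exchanges groups with its complement. Each exchange is decided by a convex program, so no upper spectrum bound is needed. This is a form of iterative support detection [Wang and Yin, 2010] and multi-stage convex relaxation [Zhang, 2013].

**Algorithm 1** Convex splicing

**Require:** $X$, $y$, the groups, a model size $s$, a penalty $\tau>0$.

1. Let $\mathcal A^0$ be any set of $s$ groups.
2. For $t=0,\dots,\lfloor\log_2s\rfloor$, compute
$$\beta^{t+1}\in\arg\min_\beta\Big\{L(\beta)+\tau\sum_{j\notin\mathcal A^t}\|\beta_{G_j}\|_1\Big\},$$
and let $\mathcal A^{t+1}$ consist of $s$ groups with the largest $\|\beta^{t+1}_{G_j}\|_2$.

**Ensure:** the last set $\hat{\mathcal A}$ and its least squares fit $\hat\beta$.

Each step is a convex quadratic program, which is solvable in polynomial time for rational data [Kozlov et al., 1979].

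### 2.2 Adaptive model size and certification

Suppose that only an upper bound $T$ on $s$ is known, with $T\le J$. The *adaptive algorithm* runs Algorithm 1 with sizes $1,\dots,T$ and keeps the output minimizing $L(\hat\beta)+\pi|\hat{\mathcal A}|$, for a threshold $\pi>0$.

To certify an output of size $s$, define for a symmetric matrix $E$

$$\hat\kappa(E)=\lambda_{\min}(X^\top X/n+E)-2qs\|E\|_{\max}.$$

Maximizing $\hat\kappa$ is a semidefinite program of the kind introduced by d'Aspremont et al. [2007]. We call $E$ a *certificate* if

$$\hat\kappa(E)\min_{j\in\hat{\mathcal A}}\|\hat\beta_{G_j}\|_2>2\sqrt q\,\|X^\top(y-X\hat\beta)/n\|_\infty .\tag{2}$$

## 3 Theoretical properties

Our only condition on the law of the predictors involves two of them at a time. It has an order $r>0$ and a scale $\delta\in(0,1/2]$.

**(C1)** (a) The cut levels of each predictor lie in $[\delta,1-\delta]$ and are at least $\delta$ apart.

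(b) Let $u\in G_i$ and $v\in G_j$ with $i\ne j$, and let $|z-a_v|\le\delta$. There is a polynomial $P$ of degree less than $r$ such that

$$\big|\mathbb P(U_j\le z\mid U_i=t)-P(t)\big|\le\big(|t-a_u|/\delta\big)^r$$

for almost every $t$ with $|t-a_u|\le\delta$.

By Taylor's theorem, (b) holds for small $\delta$ if these conditional probabilities are uniformly $r$-Hölder near the cut levels. Correlations may be of constant size, and the cut levels may differ between predictors.

### 3.1 The design inequality

With $R=\lceil r\rceil$, define for $M\ge1$

$$\kappa(M)=\frac{\delta}{16R^{3/2}}\big(12\sqrt R\,M\big)^{-1/r}.$$

**Theorem 1** Under (C1), for every $M\ge1$ and $\beta\in\mathbb R^p$,

$$\operatorname{Var}(x^\top\beta)\ge\kappa(M)\Big(\|\beta\|_2^2-\frac{\|\beta\|_1^2}{M}\Big).\tag{3}$$

The choice $M=2\|\beta\|_1^2/\|\beta\|_2^2$ gives the inequality in the introduction. In particular, the covariance of any $k$ columns has smallest eigenvalue at least $c_r\delta k^{-1/r}$.

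Call the dummies *$\zeta$-separated* if $\mathbb P(x_u=1)$ and $\mathbb P(x_u=x_v)$ lie in $[\zeta,1-\zeta]$ for all columns $u$ and $v\ne u$. This says that no dummy is nearly constant, and no two are nearly equal or complementary.

**Proposition 1**

(i) If $Z$ has any log-concave law, possibly singular, and the dummies are $\zeta$-separated with $\zeta>0$, then (C1) holds with $r=1$ and $\delta=\zeta/8$.

(ii) Suppose (C1)(a) holds, and each conditional probability in (C1)(b) extends holomorphically to the disc $|t-a_u|<4\delta$ with modulus at most $2$. Then (C1) holds for every integer $r\ge1$. The choice $r=\lceil\log(eM)\rceil$ gives $\kappa(M)\ge c\,\delta\log^{-3/2}(eM)$.

By compactness, (ii) applies for some fixed $\delta$ when every pair has a Gaussian copula, or a Student copula with fixed degrees of freedom. For this, the correlations must stay away from $\pm1$ and the level probabilities away from $0$.

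### 3.2 Support recovery and polynomial complexity

Fix $T\ge s$ and a failure probability $\gamma\in(0,1)$. From now on,

$$\kappa=\kappa(36qT),\qquad \ell=\log(4p/\gamma),\qquad \nu=\sigma\sqrt{2\ell/n}.$$

**(C2)** The errors are independent of each other and of $X$, and $\mathbb Ee^{t\varepsilon_i}\le e^{\sigma^2t^2/2}$ for all real $t$.

**(C3)** $n\ge C\,(qT/\kappa)\,\ell\,\log^2(qT/\kappa)$ for a sufficiently large $C$.

**(C4)** The penalty $\tau>0$ satisfies $2\nu\le\tau\le\kappa\sqrt{\vartheta/q}\,/50$.

A penalty as in (C4) exists once $n\ge2\cdot10^4\sigma^2q\ell/(\kappa^2\vartheta)$. If $\sigma>0$, one can then take $\tau=2\nu$.

**Theorem 2** Under (C1)–(C4), the following hold with probability at least $1-\gamma$.

(i) Algorithm 1 with size $s$ returns $\mathcal A^*$ and $\beta^o$.

(ii) The vector $\beta^o$ is the unique global minimizer of (1).

(iii) The adaptive algorithm returns $\mathcal A^*$ whenever $q\tau^2/\kappa<\pi<\kappa\vartheta/64$. The value $\pi=2q\tau^2/\kappa$ lies in this range.

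Substituting the values of $\kappa$ gives explicit sample sizes.

**Corollary 1** Assume (C2) and let $T=s$. In each case below, the stated bound on $n$ ensures that (C3) holds and that (C4) can be met.

| Latent law | Sufficient sample size | $C$ depends on |
|---|---|---|
| (C1) of order $r$ | $C\ell\,\big[s^{1+1/r}\log^2(2s)+\sigma^2s^{2/r}/\vartheta\big]$ | $r,\delta,q$ |
| Log-concave, $\zeta$-separated | $C\ell\,\big[q^2s^2\zeta^{-1}\log^2(2qs/\zeta)+\sigma^2q^3s^2/(\zeta^2\vartheta)\big]$ | nothing |
| Analytic, as in Proposition 1(ii) | $C\ell\,\big[s\log^{7/2}(2s)+\sigma^2\log^3(2s)/\vartheta\big]$ | $\delta,q$ |

The last row is optimal up to logarithms. A unique least squares fit on $\mathcal A^*$ requires $n>s$, and detecting one coefficient in Gaussian noise requires $n$ of order $\sigma^2/\vartheta$.

### 3.3 Certified optimality

**Theorem 3**

(i) For any data, if (2) holds for some $E$, then $\hat\beta$ is the unique global minimizer of (1).

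(ii) Assume (C1)–(C4) and $n\ge C(qT)^2\ell/\kappa$. With probability at least $1-2\gamma$, every $E$ that attains half the supremum of $\hat\kappa$ is a certificate.

By (i), a user who obtains a certificate does not have to trust (C1).

## 4 Lower bounds

### 4.1 Sharpness of the design inequality

**Theorem 4** Let $r>0$ and $0<\delta\le1/4$.

(i) For every even $k$, there are $k$ binary predictors satisfying (C1) whose covariance has an eigenvalue at most $2\delta k^{-1/r}$.

(ii) Suppose a method recovers $\mathcal A^*$ with probability at least $3/4$ in every noiseless model with $2s$ binary predictors satisfying (C1). Then $n\ge(2s)^{1/r-1}/(4\delta)$.

(iii) For every large even $k$, there is a log-concave law on $\mathbb R^k$ whose median-cut dummies are $1/3$-separated and have a covariance eigenvalue at most $Ck^{-1/3}$.

Theorem 1 and part (i) show that the worst-case $k$-sparse eigenvalue under (C1) is of exact order $\delta k^{-1/r}$. Part (ii) shows that no fixed polynomial sample size works for all $r>0$. Part (iii) shows that the logarithmic behavior of Gaussian pairs does not extend to log-concave laws.

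### 4.2 Computational complexity analysis

A statistical query algorithm with sample parameter $n$ adaptively submits functions $\phi(x,y)\in[0,1]$. For each one, it receives $\mathbb E\phi$ up to an arbitrary error of at most

$$\max\Big\{1/n,\ \sqrt{\mathbb E\phi\,(1-\mathbb E\phi)/n}\Big\}.$$

This is the $\mathrm{VSTAT}(n)$ model of Feldman et al. [2017], which represents the accuracy available from $n$ observations.

**Theorem 5** Let $r\ge1$ and $\sigma\ge0$. Let $s$ be even, let $w$ be an integer with $5\le w\le\sqrt s$, and put

$$n_*=\min\{s^2,\ s^{1+1/r}+\sigma^2s^{2/r}\}.$$

There is a family of models with $J=2s^2$ binary predictors, $\vartheta=4$ and $N(0,\sigma^2)$ noise, satisfying (C1) with $\delta=1/4$, for which the following hold.

(i) If $n\le n_*/(1000w^2)$, every statistical query algorithm that finds $\mathcal A^*$ with probability at least $1/2$ in each model needs at least $s^{w-4}$ queries.

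(ii) If $\sigma=0$ and $n\ge Cs\log J$, then $\beta^*$ is the unique solution of (1) with probability at least $1-1/J$.

With $w$ of order $\log s$, the number of queries is superpolynomial in $J$. The bound then matches the first row of Corollary 1 up to logarithms, in the range below $s^2$. The family is a binary relative of the negative-spike instances of Kelner et al. [2024] and Buhai et al. [2024].

## 5 Conclusion

For predictors obtained by cutting continuous variables, smoothness of pairs can replace the sparse Riesz condition. Its order $r$ determines the worst-case sparse eigenvalue. For $r\ge1$ and sample sizes up to $s^2$, our polynomial-time guarantee matches a statistical query lower bound.

Three questions remain open. Theorem 5 concerns statistical queries and does not rule out all polynomial-time algorithms. For $r<1$, the noiseless sample exponent is only located between $1/r-1$ and $1/r+1$. For log-concave laws, the worst-case eigenvalue is only located between $k^{-1}$ and $k^{-1/3}$.

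## A Proofs

### A.1 A test function

**Lemma 1** For an integer $R\ge1$, put $N=\binom{2R-2}{R-1}$ and

$$\psi(t)=\sum_{l=-R}^Rc_l\,\mathbf 1\{t\le l/R\},\qquad c_l=(-1)^l\frac RN\binom{2R}{R+l}.$$

Then $\psi$ vanishes outside $(-1,1]$, is orthogonal to all polynomials of degree at most $2R-2$, and satisfies $\int_{-1}^0\psi=1$. Moreover,

$$\|\psi\|_\infty\le2R,\qquad\|\psi\|_1\le4\sqrt R,\qquad\|\psi\|_2^2\le8R^{3/2},\qquad\sum_l|c_l|\le8R^{3/2}.$$

**Proof.** The $c_l$ are the weights of a finite difference of order $2R$, so they annihilate polynomials of degree less than $2R$. Hence $\psi=0$ on $(-\infty,-1]$, and for $0\le i\le2R-2$,

$$\int t^i\psi(t)\,dt=\frac1{i+1}\sum_lc_l\big[(l/R)^{i+1}-(-1)^{i+1}\big]=0.$$

By Pascal's rule, $\psi=(-1)^l\frac RN\binom{2R-1}{R+l-1}$ on $((l-1)/R,l/R]$ for $-R<l\le R$. The identity

$$\sum_{i=0}^{R-1}(-1)^i\binom{2R-1}i=(-1)^{R-1}N$$

then gives $\int_{-1}^0\psi=1$. The same formula gives $\|\psi\|_\infty=2R-1$ and $\|\psi\|_1=2^{2R-1}/N$. Since $N\ge4^{R-1}/(2\sqrt R)$, we have $\|\psi\|_1\le4\sqrt R$. Finally, $\|\psi\|_2^2\le\|\psi\|_\infty\|\psi\|_1$ and $\sum_l|c_l|=2R\|\psi\|_1$. □

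### A.2 Proof of Theorem 1

In this proof $\kappa$ stands for $\kappa(M)$. Put

$$h=\frac\delta2\big(12\sqrt R\,M\big)^{-1/r},\qquad\mu=\frac1{3M},$$

so that $8R^{3/2}/h=1/\kappa$. For $u\in G_i$, define $\psi_u=h^{-1}\psi((U_i-a_u)/h)$. Since $U_i$ is uniform, Lemma 1 gives

$$\mathbb E\psi_u=0,\qquad\mathbb E\psi_ux_u=1,\qquad\mathbb E\psi_u^2\le1/\kappa,\qquad|\psi_u|\le1/\kappa.\tag{4}$$

We claim that for all $v\ne u$,

$$|\mathbb E\psi_ux_v|\le\mu,\qquad|\mathbb E\psi_u\psi_v|\le\mu/\kappa.\tag{5}$$

First let $v\in G_i$. Then $|a_u-a_v|\ge2h$. Thus $x_v$ is constant on the support of $\psi_u$, and the supports of $\psi_u$ and $\psi_v$ are disjoint. Both expectations vanish.

Now let $v\in G_j$ with $j\ne i$, and let $|z-a_v|\le\delta$. The polynomial in (C1)(b) has degree at most $R-1\le2R-2$, so $\psi$ annihilates it. Conditioning on $U_i$ gives

$$\big|\mathbb E\,\psi_u\mathbf 1\{U_j\le z\}\big|\le\|\psi\|_1(h/\delta)^r\le\mu.$$

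Taking $z=a_v$ proves the first bound in (5). For the second, write

$$\psi_v=h^{-1}\sum_lc_l\mathbf 1\{U_j\le a_v+lh/R\}$$

and use $h^{-1}\sum_l|c_l|\le1/\kappa$.

Let $f=x^\top\beta-\mathbb Ex^\top\beta$ and $\theta=\sum_u\beta_u\psi_u$. By (4) and (5),

$$\mathbb E\theta f\ge\|\beta\|_2^2-\mu\|\beta\|_1^2,\qquad\kappa\,\mathbb E\theta^2\le\|\beta\|_2^2+\mu\|\beta\|_1^2.$$

Expanding $\mathbb E(f-\kappa\theta)^2\ge0$ yields

$$\mathbb Ef^2\ge2\kappa\,\mathbb E\theta f-\kappa^2\,\mathbb E\theta^2\ge\kappa\big(\|\beta\|_2^2-3\mu\|\beta\|_1^2\big).$$

This is (3). □

### A.3 Proof of Proposition 1

**(i)** Part (a) of (C1) follows from separation. For part (b), fix $u\in G_i$, $v\in G_j$ and $z$ as there. The pair $(Z_i,Z_j)$ is log-concave, so it either lies on a line or has a log-concave density [Borell, 1974].

If it lies on a line, then $U_j=U_i$ or $U_j=1-U_i$. Separation gives $|a_u-a_v|\ge\zeta$ in the first case and $|a_u+a_v-1|\ge\zeta$ in the second. Since $\zeta>2\delta$, the conditional probability is constant for $|t-a_u|\le\delta$.

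Otherwise, write the density of $Z_i$ as $g=g_1+g_2$, by integrating the joint density over $\{U_j\le z\}$ and $\{U_j>z\}$. All three functions are log-concave [Prékopa, 1973]. The conditional probability is $H(t)=(g_1/g)(F_i^{-1}(t))$.

Any log-concave $\varphi$ satisfies $\varphi(b')\varphi(b-e)\le\varphi(b)\varphi(b'-e)$ for $b<b'$ and $e>0$. Integrating over $e$, and also using the mirror image, we get

$$\varphi(b')\int_{-\infty}^b\varphi\le\varphi(b)\int_{-\infty}^{b'}\varphi,\qquad\varphi(b)\int_{b'}^\infty\varphi\le\varphi(b')\int_b^\infty\varphi.\tag{6}$$

Take $t<t'$ in $[a_u-\delta,a_u+\delta]$, and let $b,b'$ be the corresponding quantiles of $Z_i$. Put $\Delta=t'-t\le\zeta/4$. Both $t$ and $1-t'$ are at least $\zeta/2$. By (6), each of $g(b),g(b')$ is at most $1+2\Delta/\zeta$ times the other. Separation also gives

$$\int_{-\infty}^bg_1+\int_{b'}^\infty g_2\ge\mathbb P(x_u=x_v)-3\delta\ge\zeta/2.$$

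If the first integral is at least $\zeta/4$, then (6) gives $g_1(b')\le(1+4\Delta/\zeta)g_1(b)$. Hence

$$H(t')\le(1+4\Delta/\zeta)(1+2\Delta/\zeta)H(t)\le H(t)+8\Delta/\zeta.$$

Otherwise the second integral is at least $\zeta/4$. The same argument for $g_2$ gives $1-H(t)\le1-H(t')+8\Delta/\zeta$, which is the same bound.

Exchanging $g_1$ and $g_2$, and using $\mathbb P(x_u\ne x_v)\ge\zeta$, bounds $H(t)-H(t')$ in the same way. Thus $|H(t)-H(a_u)|\le|t-a_u|/\delta$.

**(ii)** Let $P$ be the Taylor polynomial of degree $r-1$ at $a_u$. For $|t-a_u|\le\delta$, Cauchy's estimates bound the remainder by

$$2\sum_{l\ge r}\Big(\frac{|t-a_u|}{4\delta}\Big)^l\le\Big(\frac{|t-a_u|}\delta\Big)^r.$$

For $r=\lceil\log(eM)\rceil$, the factor $(12\sqrt r\,M)^{1/r}$ is bounded by an absolute constant. □

### A.4 The sample design and the noise

We use the following special case of Theorem 1.1 of Brugiapaglia et al. [2021]. Let $V_1,\dots,V_n$ be independent copies of a random vector $V\in[-1,1]^N$. Let $B\ge2$ and $n\ge CB\log(eN)\log^2B$. With probability at least $1-2e^{-cn/B}$,

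$$\frac1n\sum_i\langle b,V_i\rangle^2\ge\frac12\,\mathbb E\langle b,V\rangle^2\quad\text{for all }b\text{ with }\|b\|_1^2\le B\,\mathbb E\langle b,V\rangle^2.\tag{7}$$

**Lemma 2** Put $d^o=X^\top(y-X\beta^o)/n$. Under (C1)–(C4), with probability at least $1-\gamma$,

$$\frac1n\|X\beta\|_2^2\ge\frac\kappa4\|\beta\|_2^2\quad\text{whenever }\|\beta\|_1^2\le18qT\|\beta\|_2^2,\tag{8}$$

and

$$d^o_{\mathcal A^*}=0,\qquad\|d^o\|_\infty\le\tau/2,\qquad\min_{j\in\mathcal A^*}\|\beta^o_{G_j}\|_2\ge\sqrt\vartheta/2.\tag{9}$$

**Proof.** Let $M=36qT$ and $V=(1,x-\mathbb Ex)$, and let $\bar x$ be the sample mean of $x$. Given $\beta$ as in (8), put

$$b=\big(-(\bar x-\mathbb Ex)^\top\beta,\ \beta\big).$$

Then $\sum_i\langle b,V_i\rangle^2=\|X\beta\|_2^2$ and $\|b\|_1\le2\|\beta\|_1$. Holding $b$ fixed, Theorem 1 gives

$$\mathbb E\langle b,V\rangle^2\ge\operatorname{Var}(x^\top\beta)\ge\frac\kappa2\|\beta\|_2^2\ge\frac\kappa{4M}\|b\|_1^2.$$

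Thus (7), with $B=4M/\kappa$, implies (8). By (C3), its failure probability is at most $\gamma/2$.

Condition on a design satisfying (8). The normal equations give $d^o_{\mathcal A^*}=0$. Every other coordinate of $d^o$ is a linear form in $\varepsilon$ with variance proxy at most $\sigma^2/n$. By (8), every coordinate of $(\beta^o-\beta^*)_{\mathcal A^*}$ has variance proxy at most $4\sigma^2/(\kappa n)$.

A union bound over the $p$ columns gives $\|d^o\|_\infty\le\nu$ and $\|\beta^o-\beta^*\|_\infty\le2\nu/\sqrt\kappa$, except with probability $2pe^{-\ell}=\gamma/2$. By (C4) and $\kappa\le1$, we have $\nu\le\tau/2$ and $2\nu\sqrt{q/\kappa}\le\sqrt\vartheta/2$. This proves (9). □

### A.5 Proof of Theorem 2

We work on the event of Lemma 2 and use the identity

$$L(\beta^o+\Delta)-L(\beta^o)=\frac1{2n}\|X\Delta\|_2^2-\langle d^o,\Delta\rangle.\tag{10}$$

**(i)** Let $m_t=|\mathcal A^*\setminus\mathcal A^t|$ and $\Delta=\beta^{t+1}-\beta^o$. Let $\mathcal D$ be the symmetric difference of $\mathcal A^*$ and $\mathcal A^t$, which has $2m_t$ groups. Let $\mathcal O$ be the complement of their union.

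Compare the objective of Step 2 at $\beta^{t+1}$ and at $\beta^o$. By (9), (10) and the triangle inequality,

$$\frac1{2n}\|X\Delta\|_2^2+\frac\tau2\|\Delta_{\mathcal O}\|_1\le\tau\|\Delta_{\mathcal D}\|_1.$$

Hence $\|\Delta\|_1\le3\|\Delta_{\mathcal O^c}\|_1\le3\sqrt{2qs}\,\|\Delta\|_2$, and (8) applies. It gives $\kappa\|\Delta\|_2^2/8\le\tau\sqrt{2qm_t}\,\|\Delta\|_2$. By (C4),

$$\|\Delta\|_2^2\le128\,qm_t\tau^2/\kappa^2\le m_t\vartheta/16.$$

Pair each $j\in\mathcal A^*\setminus\mathcal A^{t+1}$ with a distinct $i\in\mathcal A^{t+1}\setminus\mathcal A^*$. The selection rule gives

$$\|\Delta_{G_i}\|_2=\|\beta^{t+1}_{G_i}\|_2\ge\|\beta^{t+1}_{G_j}\|_2\ge\sqrt\vartheta/2-\|\Delta_{G_j}\|_2.$$

Each pair therefore contributes at least $\vartheta/8$ to $\|\Delta\|_2^2$, so $m_{t+1}\le m_t/2$. After $\lfloor\log_2s\rfloor+1$ steps, no relevant group is missing.

**(ii) and (iii)** Let $\beta$ be supported on a set $\mathcal B$ of at most $T$ groups. Put $m=|\mathcal A^*\setminus\mathcal B|$, $m'=|\mathcal B\setminus\mathcal A^*|$ and $\Delta=\beta-\beta^o$. Then $\Delta$ has at most $2qT$ nonzero entries, and $\|\Delta\|_2^2\ge m\vartheta/4$. By (8)–(10),

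$$L(\beta)-L(\beta^o)\ge\frac\kappa8\|\Delta\|_2^2-\frac\tau2\sqrt{qm'}\,\|\Delta\|_2\ge\frac\kappa{16}\|\Delta\|_2^2-\frac{qm'\tau^2}\kappa\ge m\frac{\kappa\vartheta}{64}-m'\frac{q\tau^2}\kappa.\tag{11}$$

By (C4), $q\tau^2/\kappa\le\kappa\vartheta/2500$. If $|\mathcal B|\le s$, then $m'\le m$, so the right side is positive when $m\ge1$. If instead $m=m'=0$, the first bound in (11) is positive unless $\beta=\beta^o$. This proves (ii).

For (iii), add $\pi(|\mathcal B|-s)=\pi(m'-m)$ to (11). The result is positive unless $\mathcal B=\mathcal A^*$. By (i), $\mathcal A^*$ is among the candidates. □

### A.6 Proof of Theorem 3

**(i)** If $\Delta$ has at most $2qs$ nonzero entries, then $|\Delta^\top E\Delta|\le2qs\|E\|_{\max}\|\Delta\|_2^2$. Hence $\|X\Delta\|_2^2/n\ge\hat\kappa(E)\|\Delta\|_2^2$, and (2) forces $\hat\kappa(E)>0$.

Let $\beta=\hat\beta+\Delta\ne\hat\beta$ be feasible, with $m$ nonzero groups outside $\hat{\mathcal A}$. It omits at least $m$ groups of $\hat{\mathcal A}$, so $\|\Delta\|_2\ge\sqrt m\min_{j\in\hat{\mathcal A}}\|\hat\beta_{G_j}\|_2$. The vector $\hat d=X^\top(y-X\hat\beta)/n$ vanishes on $\hat{\mathcal A}$. By (2),

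$$L(\beta)-L(\hat\beta)\ge\tfrac12\hat\kappa(E)\|\Delta\|_2^2-\sqrt{qm}\,\|\hat d\|_\infty\|\Delta\|_2>0.$$

**(ii)** Let $M=36qT$. Let $\Psi\in\mathbb R^{n\times p}$ hold the sample values of the variables $\psi_u$ from Section A.2. Expanding $(X-\kappa\Psi)^\top(X-\kappa\Psi)\succeq0$ gives

$$X^\top X/n\succeq\kappa H,\qquad H=(\Psi^\top X+X^\top\Psi-\kappa\Psi^\top\Psi)/n.$$

By (4), each of $\psi_u$, $\psi_ux_v$ and $\kappa\psi_u\psi_v$ is bounded by $1/\kappa$ and has second moment at most $1/\kappa$. By Bernstein's inequality and a union bound, all their sample means are within $1/(5M)$ of their expectations with probability at least $1-\gamma$.

An entry of $\Psi^\top X/n$ is the sample mean of $\psi_ux_v$ minus $\bar x_v$ times the sample mean of $\psi_u$. So $H_{uv}$ is within $1/M$ of $\mathbb E(\psi_ux_v+\psi_vx_u-\kappa\psi_u\psi_v)$. By (4) and (5), this expectation is at least $1$ when $u=v$, and at most $1/M$ in absolute value otherwise.

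Thus $H=D+E'$ with $D\succeq I$ diagonal and $\|E'\|_{\max}\le2/M$. It follows that

$$\hat\kappa(-\kappa E')\ge\kappa(1-4qs/M)\ge8\kappa/9.$$

On the event of Lemma 2 we have $\hat\beta=\beta^o$. If $\hat\kappa(E)\ge4\kappa/9$, the left side of (2) is at least $2\kappa\sqrt\vartheta/9$. The right side is at most $\sqrt q\,\tau\le\kappa\sqrt\vartheta/50$. □

### A.7 Proof of Theorem 4

**(i)** Put $h=\delta k^{-1/r}$. Let $g$ be a smooth, odd, nondecreasing function that equals $0$ on $[-1,1]$ and $1$ on $[2,\infty)$. Draw $W$ uniformly from the vectors in $\{\pm1\}^k$ with sum zero. Given $W$, draw the $U_j$ independently with densities

$$1+W_j\,g\big((\tfrac12-t)/h\big),\qquad0<t<1.$$

Each $U_j$ is uniform. Cut every predictor at $1/2$.

Since $\mathbb EW_iW_j=-1/(k-1)$ for $i\ne j$,

$$\mathbb P(U_j\le z\mid U_i=t)-z=-\frac{g((\frac12-t)/h)}{k-1}\int_0^zg\big((\tfrac12-t')/h\big)\,dt'.$$

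This vanishes for $|t-\frac12|\le h$. Elsewhere its absolute value is at most $1/(2k-2)\le1/k=(h/\delta)^r$. Hence (C1) holds.

Given $W$, the signs $\xi_j=2x_j-1$ are independent. Each differs from $W_j$ with probability

$$\eta=\int_0^{1/2}\big(1-g(t/h)\big)\,dt\in[h,2h].$$

The conditional mean of $\sum_jx_j$ is always $k/2$. Therefore $\operatorname{Var}(\sum_jx_j)=k\eta(1-\eta)\le2hk$, which proves (i).

**(ii)** Use this design with $k=2s$. The responses $\sum_{j\le s}x_j$ and $s-\sum_{j>s}x_j$ have disjoint supports, and they agree whenever $\xi=W$. The two sample laws are thus within total variation distance $nk\eta\le2n\delta k^{1-1/r}$. Success with probability $3/4$ under both requires this distance to be at least $1/2$.

**(iii)** Put $h=k^{-1/3}$. Take the log-concave density proportional to

$$\exp\big(-\max\{\|z+h\mathbf 1\|_1,\|z-h\mathbf 1\|_1\}\big)=e^{-h|Y|}\prod_je^{-\max(|z_j|,h)},$$

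where $Y=\sum_j\operatorname{sign}(z_j)\min(|z_j|/h,1)$. Let $Q$ be the product law obtained by omitting the factor $e^{-h|Y|}$.

Write $\sum_j\operatorname{sign}(z_j)=Y+D$. Let $N_0$ count the coordinates with $|z_j|<h$, and let $N_1=k-N_0$. Under $Q$, the count $N_0$ is binomial with parameters $k$ and $h/(1+h)$. Hence

$$\mathbb E_QN_0^2\le2(kh)^2,\qquad\mathbb E_Q(N_1+1)^{-1}\le2/k.$$

Given all the $|z_j|$, the second moment of $D$ under $Q$ is at most $N_0$. Condition also on the signs of the $N_0$ small coordinates. Then $D$ is fixed, and $Y$ is a shifted sum of $N_1$ independent signs. Its atoms are spaced $2$ apart and have mass at most $C/\sqrt{N_1+1}$. Summing over the atoms and applying Cauchy–Schwarz,

$$\mathbb E_Q\big[(Y+D)^2e^{-h|Y|}\big]\le C\,\mathbb E_Q\frac{h^{-3}+N_0h^{-1}}{\sqrt{N_1+1}}\le C\,\frac{h^{-2}+kh}{h\sqrt k}.$$

Next we bound the normalizing constant from below. Under $Q$, the variable $Y$ is distributed as $Y'-Y''$, with independent and identically distributed terms of mean zero and variance at most $k/2$. Each term lies in $[-\sqrt k,\sqrt k]$ with probability at least $1/2$. Split this range into at most $3h\sqrt k$ intervals of length at most $1/h$. By Cauchy–Schwarz, both terms fall in the same interval with probability at least $1/(12h\sqrt k)$. Hence $\mathbb E_Qe^{-h|Y|}\ge c/(h\sqrt k)$.

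Dividing the two bounds gives $\operatorname{Var}(\sum_j\operatorname{sign}z_j)\le Ck^{2/3}$, which is the eigenvalue bound. The law is exchangeable and symmetric under $z\mapsto-z$. So the medians are zero, and the variance bound shows that the common correlation of the signs is $O(1/k)$. This gives $1/3$-separation for large $k$. □

### A.8 Proof of Theorem 5

*The family.* Choose a prime $\varpi\in[s,2s]$. The graphs over $s$ fixed points of the polynomials of degree less than $w$ over $\mathbb F_\varpi$ give at least $s^w$ subsets of $\{1,\dots,J\}$. Each has size $s$, and any two share fewer than $w$ elements.

For such a set $S$, let $U_S$ follow the law in the proof of Theorem 4(i), with $k=s$ and $\delta=1/4$. Let the other coordinates be independent and uniform. Put

$$Y=\sum_{j\in S}\xi_j,\qquad y=Y+\varepsilon,$$

and let $P_S$ be the law of $(\xi,y)$. This model satisfies (C1), with $\mathcal A^*=S$ and $\vartheta=4$.

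The variable $Y$ is symmetric. Given $W$, it is a sum of independent centered terms bounded by $2$. Its variance $V=4s\eta(1-\eta)$ and its fourth moment satisfy

$$\tfrac12\le V\le\min\{s,2s^{1-1/r}\},\qquad\mathbb EY^4\le3V^2+4V\le11V^2.\tag{12}$$

**(i)** *Correlations between models.* Under $Q$, let $\xi$ be uniform on $\{\pm1\}^J$, and let $y$ be independent with the same marginal law as above. For $I\subseteq S$, write $\chi_I=\prod_{j\in I}\xi_j$. The likelihood ratio is

$$\Lambda_S=\frac{dP_S}{dQ}=\sum_{I\subseteq S}\mathbb E[\chi_I\mid y]\,\chi_I.$$

The function $\mathbb E[\chi_I\mid y]$ depends on $S$ and $I$ only through $l=|I|$. Let $e_l$ be its second moment. Then

$$\langle\Lambda_S-1,\Lambda_{S'}-1\rangle_Q=\sum_{l\ge1}\binom{|S\cap S'|}{l}e_l.\tag{13}$$

By exchangeability, $\mathbb E[\chi_I\mid Y]=\binom sl^{-1}\sum_{|I'|=l}\chi_{I'}$. Under the uniform law, this has second moment $\binom sl^{-1}$. The density of $\xi_S$ relative to the uniform law is at most $2^s/\binom s{s/2}\le2\sqrt s$. Jensen's inequality therefore gives

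$$e_l\le2\sqrt s\Big/\binom sl.$$

For $l=2$, the conditional mean given $Y$ is $(Y^2-s)/(s(s-1))$. So (12) gives $e_2\le48/s^2$.

For $l=1$, we have $e_1=s^{-2}\,\mathbb E(\mathbb E[Y\mid y])^2\le V/s^2$. If $\sigma>0$, symmetry also gives

$$\mathbb E\big[Y\mid y,|Y|=t\big]=t\tanh(ty/\sigma^2).$$

Given $|Y|=t$, its second moment is at most $t^2\min\{1,t^2(t^2+\sigma^2)/\sigma^4\}\le2t^4/\sigma^2$. By Jensen's inequality and (12), $e_1\le22V^2/(\sigma^2s^2)$. The two bounds together give $e_1\le176/n_*$.

For $S\ne S'$, using $w\le\sqrt s$, the quantity in (13) is nonnegative and at most

$$\frac{176w}{n_*}+\frac{24w^2}{s^2}+2\sqrt s\sum_{l\ge3}\Big(\frac ws\Big)^l\le\frac{204w^2}{n_*}\le\frac1{4n}.$$

For $S=S'$, it is at most $2s^{3/2}$.

*Counting queries.* This step follows Feldman et al. [2017]. Fix a query $\phi$, and put $m_0=\mathbb E_Q\phi$ and $m_S=\mathbb E_{P_S}\phi$. If $m_0\in\{0,1\}$, then $m_S=m_0$ for every $S$. Otherwise, suppose that $m_0$ is not a permitted answer under $P_S$. Then

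$$m_0(1-m_0)\le m_S(1-m_S)+|m_S-m_0|\le2n(m_S-m_0)^2.$$

The function $(\phi-m_0)/\sqrt{m_0(1-m_0)}$ has $L^2(Q)$ norm at most $1$. By the last display, its inner product with $\Lambda_S-1$ has absolute value at least $(2n)^{-1/2}$. If this happens for $N$ sets, a signed sum over them gives

$$\frac{N^2}{2n}\le2s^{3/2}N+\frac{N^2}{4n},\qquad\text{so}\qquad N\le8ns^{3/2}\le s^4/100.$$

Let the oracle answer $m_0$ whenever that is permitted. Fix the random seed of an algorithm that makes at most $K$ queries. For all but $Ks^4/100$ sets, it sees the same transcript as under $Q$, and its output on that transcript is correct for at most one set. Its average success probability is thus at most $(1+Ks^4/100)/s^w$. This is below $1/2$ unless $K\ge s^{w-4}$.

**(ii)** Every nonzero affine function of $\xi$ is nonzero with probability at least $1/11$ under $P_S$. There are three cases.

- If it involves a coordinate outside $S$, flipping that coordinate shows that the probability is at least $1/2$.
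- If two coordinates $i,j\in S$ have different coefficients, swapping them preserves the law and changes the value when $\xi_i\ne\xi_j$. That event has probability at least $1/2$, so the required probability is at least $1/4$.
- Otherwise it is an affine function of $Y$. By symmetry, $\mathbb P(Y=t)\le1/2$ for $t\ne0$. By (12), $\mathbb P(Y\ne0)\ge V^2/\mathbb EY^4\ge1/11$.

Fix $2s$ columns together with the intercept. Until their sample matrix has full column rank, each new row raises the rank with conditional probability at least $1/11$. For $n\ge100s$, a Chernoff bound shows that the rank is deficient with probability at most $e^{-cn}$.

A union bound over at most $J^{2s}$ choices shows that all these matrices have full rank with probability at least $1-1/J$, once $n\ge Cs\log J$. On that event, $\beta^*$ is the only $s$-sparse vector with zero loss. □
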